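\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\G}{\mathsf G}
\newcommand{\Lo}{\mathsf L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Uniqueness and Dense Nonuniqueness in Linear-Quadratic Graphon Mean Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
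\begin{minipage}{5.8in}
{\bf Abstract.}
This paper concerns uniqueness for the scalar linear quadratic graphon mean field games (LQ-GMFGs) with common noise of Xu, Gou, Huang and Gao. Their Riccati condition is assumed, and their solution class is used: each agent faces a square integrable mean field, and agents are aggregated pathwise. For graphons of finite rank the equilibrium is shown to be unique, which answers their question. For every injective graphon, provided that controls respond to forecasts of the mean field, uniqueness fails, even on short horizons and under monotonicity. In fact, any integrable adapted profile of mean states with the given initial value is followed by some equilibrium, to any accuracy and with probability as close to one as desired. The integrability threshold is sharp: exactly one equilibrium is $L^1$ in the label of the agent, while the equilibria are dense in $L^p$ for each $p<1$. No decay rate for infinitely many nonzero eigenvalues can replace finite rank. The additional equilibria have finite individual costs and infinite total cost, and none is a limit of open-loop approximate Nash equilibria on graphs converging to the graphon in $L^1$. A network security model illustrates the results.
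\end{minipage}
\end{center}

\section{Introduction}

Mean field games \cite{HMC,LL} describe large populations whose members interact symmetrically. Caines and Huang \cite{CH} extended the theory to populations on large networks, using a graphon to describe the coupling. The linear quadratic case was analyzed by Gao et al.\ \cite{GCH} and Aurell et al.\ \cite{ACL}. Xu et al.\ \cite{XGHG} added a common noise. For graphons of finite rank, under a monotonicity condition or a Riccati condition, they found an equilibrium of the limit game and derived from it $\epsilon$-Nash equilibria of the finite games. They left open the uniqueness of the equilibrium, pointing to the work of Tchuendom \cite{Tch}, in which a common noise restores uniqueness. They also left open the extension to infinite rank and the relation between their two conditions.

Several uniqueness theorems without a rank restriction are now available. Neuman and Tuschmann \cite{NT} solved non-Markovian graphon games with common noise under a coercivity condition. Miyashita and Ui \cite{MU} gave spectral conditions for uniqueness in static games with incomplete information. Recently, Chen and Shi \cite{CS} proved well-posedness of graphon-aggregated forward backward stochastic differential equations (FBSDEs) with common noise under monotonicity conditions, and applied it to LQ-GMFGs. These theorems are stated for profiles whose moments are integrable over the population. The formulation in \cite{XGHG} has no such requirement. It asks that every agent solve a square integrable control problem and that the population average be consistent along almost every path of the noise. The theorems above therefore do not settle the question in \cite{XGHG}, and they leave open whether integrability over the population is merely a convenience.

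The present paper shows that this integrability is automatic in finite rank, and that without it almost anything can be an equilibrium on an injective graphon. We assume the Riccati condition of \cite{XGHG}, which turns out to follow from their monotonicity condition, and we use jointly measurable versions of all families of processes. There are three contributions.

Firstly, the equilibrium is unique whenever the $L^1$ and $L^2$ norms are equivalent on the range of the graphon operator (Theorem \ref{unique}). This includes all graphons of finite rank.

Secondly, and this is the main result, suppose that the control responds to forecasts of the mean field (Assumption \ref{ahead}) and that the graphon operator is injective. Then the equilibria are dense, in $L^p$ over the labels for each $p<1$, among all mean fields with the correct initial value, although there is exactly one for $p=1$. Moreover, any integrable adapted profile of mean states with the correct initial value is approximated with high probability by an equilibrium (Theorem \ref{main}). Within the class of summable spectra considered in Theorem \ref{spectral}, the eigenvalues guarantee uniqueness if and only if finitely many are nonzero.

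Thirdly, none of the additional equilibria is a limit of open-loop $\epsilon$-Nash equilibria, with $\epsilon\to0$, on graphs that converge as in \cite{XGHG} (Theorem \ref{selection}). This contrasts with the converse limit theorems that Lacker \cite{Lac} and Djete \cite{Dje} proved in their settings. Nutz et al.\ \cite{NST} had found, in a stopping game, mean field equilibria that are not limits of exact equilibria.

The mechanism is as follows. A very small group of agents foresees a large shock of small probability just before time $T$. Its precautions move the mean field of everyone else along a prescribed path. On the rare event that the shock is due, it is produced by a still smaller group, which is guarding against a still rarer shock, and so on. Almost surely only finitely many of these steps are activated, so all population averages exist. However, conditional expectation no longer commutes with averaging over agents.

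Some ingredients are classical. The rare shocks are a bounded version of doubling strategies \cite{Dud,HK}, which also underlie the local martingale theory of bubbles \cite{CoxH}. The concentration argument is the one behind Day's theorem \cite{Day} that $L^p$ has a trivial dual for $p<1$. The successive removal of a residual is in the spirit of convex integration \cite{DS}. The uniqueness condition is the $\Lambda(2)$ property of Rudin \cite{Rud}, and the Riccati decoupling is taken from \cite{XGHG}.

Section 2 collects the function spaces. Section 3 states the limit problem and proves uniqueness, and Section 4 constructs the additional equilibria. Section 5 treats the finite games, Section 6 revisits the network security model of \cite{XGHG}, and Section 7 concludes.

\medskip\noindent
\emph{Notation}: $I=[0,1]$ carries the Lebesgue measure $\lambda_I$, and $\|\cdot\|_p$ is the norm of $L^p(I)$. For a continuous path $x$ on $[0,T]$, let $|x|_*=\sup_t|x_t|$. The symbol $\Id$ denotes an identity operator, and $C$ is a constant that may change between lines.

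\section{Preliminaries}

A graphon is a symmetric measurable function $M:I^2\to[-1,1]$. It defines the self-adjoint Hilbert--Schmidt operator $(Mh)(\alpha)=\int_0^1M(\alpha,\beta)h(\beta)d\beta$ on $L^2(I)$. Let $\lambda_l$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\phi_l$, and put
\[
X\triangleq\overline{M(L^2(I))}=(\ker M)^\perp .
\]
We call the graphon injective if $\ker M=\{0\}$.

Let $W^0$ be a Brownian motion with augmented filtration $\mathcal F^{W^0}_t$, and write $E_t=E[\,\cdot\,|\mathcal F_t^{W^0}]$. Martingales are taken in their continuous versions. For $m\in\{2,\infty\}$, let $\cS^m$ be the Banach space of continuous adapted processes with $\|x\|_{\cS^m}=\||x|_*\|_{L^m(\Omega)}<\infty$. Let $\cS^m_0$ be the subspace where $x_0=0$.

A \emph{field} is a jointly measurable map $y:I\times\Omega\to C([0,T])$ such that $y^\alpha\in\cS^2$ for each label $\alpha$. Fields that agree $\lambda_I\otimes\PP$-a.e.\ are identified. Since $\cS^2$ is separable, fields correspond to strongly measurable maps $I\to\cS^2$. Hence a bounded operator on $\cS^2$, applied label by label, sends fields to fields. We write $h\otimes r$ for the field $h(\alpha)r_t$. Following \cite{XGHG}, $\mathcal L_c$ is the class of fields such that, almost surely,
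\[
\|y_t\|_1<\infty\ \text{ for all }t,\qquad \int_0^T\|y_t\|_1dt<\infty .
\]
Joint measurability is the only convention that we add to \cite{XGHG}. It makes population averages independent of the versions chosen for conditional expectations.

For $0<p\le\infty$, let $L^p(\cS^m)$ consist of the strongly measurable maps $y:I\to\cS^m$ for which $\alpha\mapsto\|y^\alpha\|_{\cS^m}$ belongs to $L^p(I)$. For $p\le1$ its metric is $\int_0^1\|y^\alpha-\tilde y^\alpha\|_{\cS^m}^pd\alpha$, and we abbreviate
\[
[y]_p\triangleq\int_0^1\|y^\alpha\|_{\cS^\infty}^p\,d\alpha .
\]
This quantity is subadditive, and $[y]_q\le[y]_p^{q/p}$ for $q\le p$.

For $y\in L^1(\cS^m)$, the pathwise integral $My$ is also a Bochner integral. So, on this space, $M$ commutes with every bounded operator on $\cS^m$. For a graphon $M$ and any square integrable kernel $M'$,
\begin{equation}\label{kernel}
\|My\|_{L^\infty(\cS^m)}\le\|y\|_{L^1(\cS^m)},\qquad
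\|M'y\|_{L^2(\cS^m)}\le\|M'\|_{L^2(I^2)}\|y\|_{L^2(\cS^m)} .
\end{equation}

\section{Uniqueness for the limit LQ-GMFGs}

In this section we write the limit problem as a linear equation for the mean field and give conditions under which it has one solution.

\subsection{The limit problem}

Given $z\in\mathcal L_c$, the agent with label $\alpha$ has the dynamics and cost
\begin{align}
dx_t^\alpha&=(Ax_t^\alpha+Bu_t^\alpha+Dz_t^\alpha)dt+\Sigma dw_t^\alpha+\Sigma_0dW_t^0,\label{state}\\
J(u^\alpha,z^\alpha)&=E\Big\{\int_0^T\big[Q(x_t^\alpha-H(z_t^\alpha+\eta))^2+R(u_t^\alpha)^2\big]dt+Q_T(x_T^\alpha-H(z_T^\alpha+\eta))^2\Big\}.\label{cost}
\end{align}
The coefficients are real constants with $Q,Q_T\ge0$ and $R>0$. The initial state $x_0^\alpha$ and the Brownian motions $w^\alpha$, $W^0$ are independent. The initial states have uniformly bounded second moments, and $\mu(\alpha)=Ex_0^\alpha$ is measurable. Controls are square integrable and progressively measurable for the filtration of $(x_0^\alpha,w^\alpha,W^0)$.

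Put $b=B^2/(2R)$, let $f$ solve $\dot f-bf^2+2Af+2Q=0$ with $f_T=2Q_T$, and set
\[
a_t=A-bf_t,\qquad c_t=Df_t-2QH,\qquad\gamma=-2Q_TH,\qquad\Psi_t=\exp\int_0^ta_sds .
\]
For $y\in\cS^2$ define
\begin{equation}\label{GL}
(\G y)_t=\Psi_t^{-1}E_t\Big[\gamma\Psi_Ty_T+\int_t^T\Psi_sc_sy_sds\Big],\qquad
(\Lo y)_t=\Psi_t\int_0^t\Psi_s^{-1}\big(Dy_s-b(\G y)_s\big)ds .
\end{equation}
Both operators are bounded on $\cS^\infty$ and, by Doob's inequality, on $\cS^2$. More precisely,
\begin{equation}\label{smooth}
\|\Lo y\|_{\cS^2}^2\le C\Big(Ey_T^2+\int_0^TEy_t^2dt\Big).
\end{equation}
Let $\mathring g$ solve $\frac{d}{dt}\mathring g=-a\mathring g+2QH\eta$ with $\mathring g_T=\gamma\eta$. By \cite[Propositions 3.1 and 3.2]{XGHG}, the optimal control and the conditional mean $\varphi_t^\alpha=E[x_t^\alpha|\mathcal F_T^{W^0}]$ of the optimal state are
\begin{equation}\label{response}
u^\alpha=-\frac B{2R}(fx^\alpha+g^\alpha),\qquad g^\alpha=\mathring g+\G z^\alpha,\qquad
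\varphi^\alpha=\mathring\varphi^\alpha+\Lo z^\alpha,
\end{equation}
where
\[
\mathring\varphi_t^\alpha=\Psi_t\Big(\mu(\alpha)-b\int_0^t\Psi_s^{-1}\mathring g_sds+\Sigma_0\int_0^t\Psi_s^{-1}dW_s^0\Big).
\]
The derivation of \eqref{response} treats one label at a time and uses only $z^\alpha\in\cS^2$. The optimal control is unique because $R>0$. Note that $\mathring\varphi\in L^\infty(\cS^2)$.

\begin{definition}[{\cite[Section 3.2]{XGHG}}]
An equilibrium is a field $z\in\mathcal L_c$ such that, for a.e.\ $(\alpha,\omega)$ and all $t$,
\begin{equation}\label{consistency}
z_t^\alpha=\int_0^1M(\alpha,\beta)\varphi_t^\beta\,d\beta ,
\end{equation}
where $\varphi=\mathring\varphi+\Lo z$ and the integral converges absolutely.
\end{definition}

\subsection{The fundamental equilibrium}

The following is Assumption 3.3 of \cite{XGHG}, with no restriction on the rank.

\begin{assumption}\label{riccati}
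For each nonzero eigenvalue $\lambda$ of $M$, the equation
\begin{equation}\label{ric}
-\dot K=-b\lambda K^2+(2a+D\lambda)K+c,\qquad K_T=\gamma,
\end{equation}
has a solution on $[0,T]$.
\end{assumption}

Since $|\lambda|\le1$, it holds for all graphons when $T$ is small. The monotonicity condition \cite[Assumption 3.2]{XGHG} implies, for each nonzero eigenvalue, that
\begin{equation}\label{mono}
\gamma\ne0,\qquad \gamma\,(D\lambda xy-c_tx^2-b\lambda y^2)\le0\quad\text{for all }t\in[0,T],\ x,y\in\mathbb R .
\end{equation}
The next lemma shows that it is a special case of Assumption \ref{riccati}.

\begin{lemma}\label{monolemma}
If \eqref{mono} holds, then \eqref{ric} has a solution on $[0,T]$.
\end{lemma}
\begin{proof}
Solve $\dot U=(a+D\lambda)U-b\lambda V$ and $\dot V=-cU-aV$ with $U_T=1$, $V_T=\gamma$. Then $\frac d{dt}(UV)=D\lambda UV-cU^2-b\lambda V^2$, so $\gamma U_tV_t\ge\gamma^2>0$ on $[0,T]$. Thus $U$ has no zero, and $K=V/U$ solves \eqref{ric}.
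\end{proof}

\begin{proposition}\label{resolvent}
Under Assumption \ref{riccati}, the operator $\Id-M\Lo$ has a bounded inverse $\cR$ on $L^p(\cS^m)$ for $p\in\{1,2\}$ and $m\in\{2,\infty\}$.
\end{proposition}
\begin{proof}
Fix a nonzero eigenvalue $\lambda$ and $e\in\cS^m$, and consider the equation $y-\lambda\Lo y=e$. With $x=\Lo y$ and $g=\G y$, it says that $y=e+\lambda x$,
\[
\dot x=ax+Dy-bg,\qquad x_0=0,\qquad g_T=\gamma y_T,
\]
and that $g_t+\int_0^t(ag+cy)ds$ is a martingale. Substitute $\theta=g-\lambda Kx$. By \eqref{ric}, this system is equivalent to
\begin{gather*}
\theta_T=\gamma e_T,\qquad \theta_t+\int_0^t\big[(a-b\lambda K)\theta+(c+D\lambda K)e\big]ds\ \text{ is a martingale},\\
\dot x=(a+D\lambda-b\lambda K)x+De-b\theta,\qquad x_0=0 .
\end{gather*}
The first line determines $\theta$ by the formula for $\G e$, with $(a,c)$ replaced by $(a-b\lambda K,c+D\lambda K)$. The second line then determines $x$. Hence $\Id-\lambda\Lo$ has a bounded inverse on $\cS^m$.

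Write $M=M'+M''$ with $M'(\alpha,\beta)=\sum_{l\le d}\lambda_l\phi_l(\alpha)\phi_l(\beta)$, and take $d$ so large that $\|M''\|_{L^2(I^2)}\|\Lo\|\le\frac12$. Since $M'M''=0$, on $L^2(\cS^m)$ we have
\[
\Id-M\Lo=(\Id-M'\Lo)(\Id-M''\Lo).
\]
The second factor is invertible by \eqref{kernel}. The inverse of the first is
\[
e\mapsto e+\sum_{l\le d}\phi_l\otimes\big[(\Id-\lambda_l\Lo)^{-1}-\Id\big]\int_0^1\phi_l(\beta)e^\beta d\beta .
\]
This proves the case $p=2$. Since $M\Lo$ maps $L^1(\cS^m)$ boundedly into $L^2(\cS^m)$, the operator $\Id-M\Lo$ is also injective on $L^1(\cS^m)$, with inverse $e\mapsto e+\cR M\Lo e$.
\end{proof}

We call $\bar z\triangleq\cR M\mathring\varphi$ the \emph{fundamental equilibrium} and put $\bar\varphi=\mathring\varphi+\Lo\bar z$. Part (i) of the next theorem is of the same kind as the results of \cite{NT,CS}. Part (ii) answers the uniqueness question of \cite{XGHG}.

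\begin{theorem}\label{unique}
Let Assumption \ref{riccati} hold.
\begin{itemize}
\item[(i)] The field $\bar z$ belongs to $L^\infty(\cS^2)$ and is the only equilibrium in $L^1(\cS^2)$.
\item[(ii)] Suppose that $\|h\|_2\le C_X\|h\|_1$ for some $C_X>0$ and all $h\in X$, as is the case when $M$ has finite rank. Then $\bar z$ is the only equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Tonelli's theorem gives $L^1(\cS^2)\subset\mathcal L_c$. On $L^1(\cS^2)$, condition \eqref{consistency} reads $(\Id-M\Lo)z=M\mathring\varphi$. Now apply Proposition \ref{resolvent} and \eqref{kernel}.

(ii) Let $S\subset I$ satisfy $\lambda_I(I\setminus S)\le(2C_X)^{-2}$. For $h\in X$, the Cauchy--Schwarz inequality gives $\|h\|_2\le C_X\int_S|h|+\frac12\|h\|_2$, and so
\begin{equation}\label{restrict}
\|h\|_2^2\le4C_X^2\int_Sh^2 .
\end{equation}
By \eqref{restrict} and Egorov's theorem, a sequence in $X$ that converges a.e.\ to a finite limit is Cauchy in $L^2(I)$. Its limit therefore lies in $X$.

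Let $z$ be an equilibrium and fix $t$. By dominated convergence, $z_t$ is almost surely the a.e.\ limit of the functions $M(\varphi_t\one_{\{|\varphi_t|\le k\}})\in X$. Hence $z_t\in X$ almost surely. For $n$ large we may take $S=\{\alpha:\|z^\alpha\|_{\cS^2}\le n\}$ in \eqref{restrict}, which yields $E\|z_t\|_2^2\le4C_X^2n^2$ for all $t$. Then $\varphi\in L^2(\cS^2)$ by \eqref{smooth}, so $z=M\varphi\in L^\infty(\cS^2)$ and (i) applies.
\end{proof}

\begin{remark}\label{costs}
Let $J^\alpha$ be the optimal cost of agent $\alpha$ in an equilibrium $z$. If $\sqrt{J^\alpha}$ has an integrable majorant, then $z=\bar z$. Indeed, the conditional mean control $\hat u=-\frac B{2R}(f\varphi+g)$ satisfies $RE\int_0^T|\hat u_t^\alpha|^2dt\le J^\alpha$. By Minkowski's inequality, $Z=1+|W^0|_*+\int_0^T\|\hat u_t\|_1dt$ is square integrable. From $d\varphi=(A\varphi+B\hat u+Dz)dt+\Sigma_0dW^0$ we get
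\[
\|z_t\|_\infty\le\|\varphi_t\|_1\le CZ+C\int_0^t\|z_s\|_1ds .
\]
Gronwall's inequality gives $z\in L^\infty(\cS^2)$. In particular, every equilibrium other than $\bar z$ has infinite total cost.
\end{remark}

\section{Nonuniqueness for graphons of infinite rank}

In this section we construct equilibria that just fail to belong to $L^1(\cS^2)$. Two assumptions are needed. The first says that $b\G\ne0$, so that agents act on forecasts. It follows from \eqref{mono} when $B\ne0$.

\begin{assumption}\label{ahead}
$B\ne0$, and either $\gamma\ne0$ or $c\not\equiv0$.
\end{assumption}

The second says that every mean field in $X$ can nearly be produced by a profile in $X$ that is concentrated on a small group.

\begin{assumption}\label{concentrate}
$X\ne\{0\}$, and for all $h\in X$, $p\in(0,1)$ and $\delta>0$ there is $v\in X$ with $\int_0^1|v|^p\le\delta$ and $\|Mv-h\|_2\le\delta$.
\end{assumption}

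\begin{lemma}\label{space}
If $\dim\ker M<\infty$, then Assumption \ref{concentrate} holds and $X$ is dense in $L^p(I)$ for each $p\in(0,1)$.
\end{lemma}
\begin{proof}
Fix $w\in L^2(I)$ and $\vartheta\in(0,1)$. Let $w_n(\alpha)=w(\alpha)/\vartheta$ if the fractional part of $n\alpha$ is less than $\vartheta$, and $w_n(\alpha)=0$ otherwise. Rescalings of a bounded periodic function converge weak-$*$ to its mean. Therefore
\[
w_n\to w\ \text{ weakly in }L^2(I),\qquad \int_0^1|w_n|^p\to\vartheta^{1-p}\int_0^1|w|^p .
\]
Let $\Pi$ be the orthogonal projection onto $\ker M$. Since $M$ and $\Pi$ are compact, $Mw_n\to Mw$ and $\Pi w_n\to\Pi w$ in norm.

If $w\in X$, put $v_n=w_n-\Pi w_n\in X$. Then $Mv_n\to Mw$ and $\limsup\int|v_n|^p\le\vartheta^{1-p}\int|w|^p$. Since $\vartheta$ is arbitrary and $M(X)$ is dense in $X$, Assumption \ref{concentrate} follows. For general $w$, put $x_n=(\Id-\Pi)(w-w_n)\in X$. Then $\limsup\int|w-x_n|^p\le\vartheta^{1-p}\int|w|^p$, which proves the density.
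\end{proof}

The next lemma is the key step. It shows that the prospect of a rare shock $\xi$ to the mean field can make an agent follow an arbitrary path $r$, up to a rare error $r'$ and a small error $r''$.

\begin{lemma}\label{shock}
Let Assumption \ref{ahead} hold. For $r\in\cS_0^\infty$ and $\delta\in(0,1)$ there are $\xi,r',r''\in\cS_0^\infty$ such that
\[
r=\Lo\xi+r'+r'',\qquad\PP(\xi\not\equiv0\text{ or }r'\not\equiv0)\le\delta,\qquad\|r''\|_{\cS^\infty}\le\delta .
\]
Moreover, $\xi$, $\G\xi$ and $\Lo\xi$ vanish identically almost surely on the event $\{r\equiv0\}$.
\end{lemma}
\begin{proof}
We first approximate $r$. Put $\tilde r=r/\Psi$ and $t_i=iT/n$ with $n\ge3$. Let $k_0=k_{n-1}=0$ and
\[
k_i=-\frac{\tilde r_{t_i}-\tilde r_{t_{i-1}}}{b\int_{t_i}^{t_{i+1}}\Psi_s^{-2}ds},\qquad1\le i\le n-2 .
\]
Each $k_i$ is bounded and $\mathcal F_{t_i}^{W^0}$-measurable. Set $k(t)=k_i$ on $[t_i,t_{i+1})$ and $\hat r_t=-b\int_0^t\Psi_s^{-2}k(s)ds$. Then $\hat r_{t_{i+1}}=\tilde r_{t_i}$ for $0\le i\le n-2$. Also $\hat r$ is monotone on each interval of the partition, and constant on the first and the last. Hence $|\hat r-\tilde r|_*$ is at most the modulus of continuity of $\tilde r$ at $2T/n$. Fix $n$ so large that
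\begin{equation}\label{rhat}
\PP\big(|\Psi\hat r-r|_*>\delta/2\big)\le\delta/2 .
\end{equation}

Next we build a martingale that usually follows $k$. Put $\varrho=\delta/(2n)$ and let $0<\tau<T/n$. For $1\le i\le n-1$, choose an event $F_i$ of probability $\varrho$ that is determined by $W^0_{t_i+\tau}-W^0_{t_i}$. Let $F=\bigcup_iF_i$, so that $\PP(F)\le\delta/2$, and define
\[
Y=\sum_{i=1}^{n-1}(k_i-k_{i-1})\big(1-\varrho^{-1}\one_{F_i}\big).
\]
Since $k_0=k_{n-1}=0$, we have $Y=0$ off $F$. Since $F_i$ is independent of $\mathcal F_{t_i}^{W^0}$,
\begin{equation}\label{Yt}
Y_t\triangleq E_tY=\sum_{i=1}^{n-1}(k_i-k_{i-1})\big(1-\varrho^{-1}E_t\one_{F_i}\big).
\end{equation}
The last factor is $0$ for $t\le t_i$, and off $F$ it is $1$ for $t\ge t_i+\tau$. So, off $F$, we have $Y_t=k(t)$ for all $t<T$ outside the intervals $[t_i,t_i+\tau]$. In addition, $|Y_t-k(t)|$ is bounded by a constant that does not depend on $\tau$.

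Finally we place the shock at the end of the horizon. Choose a deterministic continuous function $\kappa$ that vanishes on $[0,t_{n-1}+\tau]$ and satisfies
\[
\gamma\Psi_T\kappa_T+\int_0^T\Psi_sc_s\kappa_sds=1 .
\]
This is possible by Assumption \ref{ahead}: if $\gamma=0$, then the real analytic function $c$ does not vanish on any interval. Put $\xi_t=Y\kappa_t$. As $Y$ is bounded and is known at time $t_{n-1}+\tau$, we have $\xi\in\cS_0^\infty$. By \eqref{GL},
\begin{equation}\label{Gxi}
\Psi_t(\G\xi)_t=Y_t-\int_0^t\Psi_sc_s\xi_sds .
\end{equation}
Off $F$ we thus have $\xi\equiv0$ and $(\Lo\xi)_t=-b\Psi_t\int_0^t\Psi_s^{-2}Y_sds$. It follows that $|\Lo\xi-\Psi\hat r|_*\le C\tau$ off $F$, with $C$ independent of $\tau$. Take $\tau$ with $C\tau\le\delta/2$.

Let $r''$ be $r-\Lo\xi$ truncated at the levels $\pm\delta$, and let $r'=r-\Lo\xi-r''$. Outside $F$ and the event in \eqref{rhat}, both $\xi$ and $r'$ vanish identically. On $\{r\equiv0\}$ all $k_i$ are zero, so the last assertion follows from \eqref{Yt}, \eqref{Gxi} and \eqref{GL}.
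\end{proof}

Let $\cD$ be the space of finite sums $\sum_jh_j\otimes r_j$ with $h_j\in X$ and $r_j\in\cS_0^\infty$. It is invariant under $M$ and $\Lo$. For a field $y$, define the event and the random variable
\[
\Omega(y)=\Big\{\int_0^1|y^\alpha|_*d\alpha>0\Big\},\qquad
\cN(y)=\int_0^1\big(|y^\alpha|_*+|\G y^\alpha|_*+|\Lo y^\alpha|_*\big)d\alpha .
\]
For $y\in L^1(\cS^\infty)$ we have $\cN(y)\le C[y]_1$ almost surely. We now show that an error $e$ in the consistency condition can be moved onto a rare event by a correction that is small in $L^p(\cS^\infty)$.

\begin{lemma}\label{step}
Let Assumptions \ref{riccati}, \ref{ahead} and \ref{concentrate} hold. For $e\in\cD$ and $p,\delta\in(0,1)$ there are $e',y'\in\cD$ and $y''\in L^1(\cS^\infty)$ such that
\[
e+(\Id-M\Lo)(y'+y'')=e',\qquad[y']_p\le\delta,\qquad[y'']_1\le\delta,\qquad\PP(\Omega(e'))\le\delta,
\]
and $\cN(y')=0$ almost surely off $\Omega(e)$.
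\end{lemma}
\begin{proof}
Write $e=\sum_{j=1}^nh_j\otimes r_j$ with linearly independent $h_j$. Then all $r_j$ vanish identically off $\Omega(e)$. Let $\|\cR\|$ be the norm of $\cR$ on $L^1(\cS^\infty)$. Choose $\delta'>0$ with $n\delta'\le\delta$ and $\|\cR\|\delta'\sum_j\|h_j\|_1\le\delta/2$. Lemma \ref{shock}, applied with $\delta'$, gives $r_j=\Lo\xi_j+r_j'+r_j''$. With the $\xi_j$ now fixed, Assumption \ref{concentrate} provides $v_j\in X$ such that
\[
\sum_j\|\xi_j\|_{\cS^\infty}^p\int_0^1|v_j|^p\le\delta,\qquad
\|\cR\|\sum_j\|h_j-Mv_j\|_1\|\Lo\xi_j\|_{\cS^\infty}\le\frac\delta2 .
\]
Put
\[
y'=\sum_jv_j\otimes\xi_j,\qquad e'=y'+\sum_jh_j\otimes r_j',\qquad
\sigma=\sum_j\big[h_j\otimes r_j''+(h_j-Mv_j)\otimes\Lo\xi_j\big].
\]
Then $e+(\Id-M\Lo)y'=e'+\sigma$, and we take $y''=-\cR\sigma$. The three bounds follow from the choices above. The assertion about $\cN(y')$ follows from the last part of Lemma \ref{shock}.
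\end{proof}

Iterating this lemma removes the error altogether.

\begin{proposition}\label{iterate}
Let Assumptions \ref{riccati}, \ref{ahead} and \ref{concentrate} hold. Let $e_0\in\cD$, $y_0=\cR e_0$, $p\in(0,1)$ and $\varepsilon>0$. There is $y\in\bigcap_{0<q<1}L^q(\cS^\infty)$ such that $\cN(y)<\infty$ almost surely, $\bar z+y$ is an equilibrium, and
\begin{equation}\label{close}
[y-y_0]_p\le\varepsilon,\qquad\PP\big(\cN(y-y_0)>\varepsilon\big)\le\PP(\Omega(e_0))+\varepsilon .
\end{equation}
\end{proposition}
\begin{proof}
Here subscripts on $y$ and $e$ count steps. Fix $\delta\in(0,1)$, put $\delta_k=2^{-k}\delta$, and choose $p_k\in[p,1)$ increasing to $1$. For $k\ge1$, apply Lemma \ref{step} to $(e_{k-1},p_k,\delta_k)$ and call the result $(e_k,y_k',y_k'')$. With $y_k=y_{k-1}+y_k'+y_k''$, we have
\begin{equation}\label{approx}
y_k-M\Lo y_k=e_k .
\end{equation}

We first consider convergence label by label. If $q\le p_k$, then $[y_k']_q+[y_k'']_q\le2\delta_k^q$. Hence $\sum_k[y_k-y_{k-1}]_q<\infty$ for every $q\in(0,1)$. In particular, $\sum_k\|y_k^\alpha-y_{k-1}^\alpha\|_{\cS^\infty}<\infty$ for a.e.\ $\alpha$. Let $y^\alpha$ be the limit of $y_k^\alpha$ in $\cS^\infty$ for these labels, and $y^\alpha=0$ for the others. Then $y\in L^q(\cS^\infty)$ for all $q\in(0,1)$, and $[y-y_0]_p\le2\sum_k\delta_k^p$. Since $\G$ and $\Lo$ are bounded on $\cS^\infty$,
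\begin{equation}\label{ae}
(y_k^\alpha,\G y_k^\alpha,\Lo y_k^\alpha)\to(y^\alpha,\G y^\alpha,\Lo y^\alpha)\quad\text{uniformly in $t$, for a.e. }(\alpha,\omega).
\end{equation}

We next consider convergence path by path. By the Borel--Cantelli lemma, almost every $\omega$ lies in only finitely many of the events $\Omega(e_k)$. Hence, almost surely, $\cN(y_k')=0$ for all large $k$. Moreover, each $\cN(y_k')$ is finite and $\cN(y_k'')\le C\delta_k$. By \eqref{ae} and Fatou's lemma,
\begin{equation}\label{tail}
\cN(y-y_k)\le\sum_{j>k}\big(\cN(y_j')+\cN(y_j'')\big)\quad\text{almost surely},
\end{equation}
and the right-hand side tends to $0$. Thus $\cN(y)<\infty$, and so $y\in\mathcal L_c$.

Since $|M|\le1$, it follows from \eqref{tail} that the pathwise integrals $M\Lo y_k$ converge to $M\Lo y$ uniformly in $(\alpha,t)$, almost surely. For a.e.\ $(\alpha,\omega)$ we also have $e_k^\alpha(\omega)=0$ for all large $k$. Letting $k\to\infty$ in \eqref{approx} gives $y=M\Lo y$ for a.e.\ $(\alpha,\omega)$ and all $t$, with absolutely convergent integrals. Adding $\bar z=M\bar\varphi$ shows that $\bar z+y$ satisfies \eqref{consistency}.

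Finally, \eqref{tail} gives $\cN(y-y_0)\le C\delta$ off $\bigcup_{k\ge0}\Omega(e_k)$. This union has probability at most $\PP(\Omega(e_0))+\delta$. Taking $\delta$ small proves \eqref{close}.
\end{proof}

Let $\cE$ be the affine space of equilibria $z$ such that
\[
z-\bar z\in\bigcap_{0<q<1}L^q(\cS^\infty),\qquad\cN(z)<\infty\ \text{ almost surely}.
\]
In such an equilibrium, the mean field, state and control of each agent differ from the fundamental ones by bounded processes, with a bound that depends on the agent. We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{riccati} and \ref{ahead} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{concentrate}, $\cE$ is infinite dimensional.
\item[(ii)] If $\dim\ker M<\infty$, then for each $p\in(0,1)$ the set $\cE$ is dense in $\{z\in L^p(\cS^2):z|_{t=0}=M\mu\}$.
\item[(iii)] If $M$ is injective, then for every $\hat\varphi\in L^1(\cS^2)$ with $\hat\varphi|_{t=0}=\mu$ and every $\varepsilon>0$ there is an equilibrium in $\cE$ whose mean states $\varphi$ satisfy
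\[
\PP\Big(\int_0^1\sup_{0\le t\le T}|\varphi_t^\alpha-\hat\varphi_t^\alpha|\,d\alpha>\varepsilon\Big)\le\varepsilon .
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $y_0\in\cD$ we have $e_0=(\Id-M\Lo)y_0\in\cD$. By Proposition \ref{iterate}, the closure of the linear space $\cE-\bar z$ in $L^p(\cS^2)$ therefore contains $\cD$. Finite dimensional subspaces are closed and $\cD$ is infinite dimensional, so (i) follows. Simple functions with values in $\cS_0^\infty$ are dense in $L^p(\cS_0^2)$. If $\dim\ker M<\infty$, Lemma \ref{space} shows that $\cD$ is dense there too. This proves (ii).

For (iii) we have $X=L^2(I)$, so $\cD$ is dense in $L^1(\cS_0^2)$. By Markov's inequality, it suffices to treat $\hat\varphi=\bar\varphi+\psi$ with $\psi\in\cD$. Write $\psi-M\Lo\psi=\sum_{j=1}^nh_j\otimes r_j$ and apply Lemma \ref{shock} to each $r_j$. This gives $\Xi,\rho',\rho''\in\cD$ with
\[
\psi-M\Lo\psi=\Lo\Xi+\rho'+\rho'',\qquad[\rho'']_1\le C\delta,
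\]
where $\Xi$ and $\rho'$ vanish off an event $F$ with $\PP(F)\le n\delta$. The numbers $n$ and $C$ do not depend on $\delta$. Put $\tilde y=M\psi+\Xi$ and $e_0=\Xi+M\rho'\in\cD$. Then
\[
\Lo\tilde y=\psi-\rho'-\rho'',\qquad(\Id-M\Lo)\tilde y=e_0+M\rho'' .
\]
Hence $y_0=\cR e_0=\tilde y-\cR M\rho''$ satisfies $\int_0^1|\Lo y_0^\alpha-\psi^\alpha|_*d\alpha\le C\delta$ off $F$. Also $\Omega(e_0)\subset F$. Take $y$ from Proposition \ref{iterate}, with $\delta$ in place of $\varepsilon$. The equilibrium $\bar z+y$ has $\varphi-\hat\varphi=\Lo(y-y_0)+(\Lo y_0-\psi)$. By \eqref{close}, we obtain $\int_0^1|\varphi^\alpha-\hat\varphi^\alpha|_*d\alpha\le(C+1)\delta$ outside an event of probability at most $(2n+1)\delta$. It remains to take $\delta$ small.
\end{proof}

\begin{remark}
By (ii), the exponent $1$ in Theorem \ref{unique}(i) cannot be lowered. Since $J^\alpha\le C(1+\|z^\alpha\|_{\cS^2}^2)$, neither can the exponent $\frac12$ in Remark \ref{costs}. The condition $\cN(z)<\infty$ puts both $z$ and $g$ in $\mathcal L_c$. So the equilibria in $\cE$ also solve the forward backward system that follows Proposition 3.2 of \cite{XGHG}, in the class prescribed there.
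\end{remark}

\begin{remark}
Assumption \ref{ahead} is necessary. If it fails, then $b\G=0$, and the difference $y$ of two equilibria satisfies $\|y_t\|_1\le C\int_0^t\|y_s\|_1ds$ pathwise, so $y=0$. The common noise is needed as well. For deterministic $z\in\mathcal L_c$, the bound $|\Lo z^\alpha|_*\le C(|z_T^\alpha|+\int_0^T|z_t^\alpha|dt)$ shows that $\varphi\in L^1(\cS^2)$, so a deterministic equilibrium must equal $\bar z$. However, Theorem \ref{main} allows $\Sigma_0=0$, in which case $W^0$ is only a public signal.
\end{remark}

Theorem \ref{main} shows that the eigenvalues cannot be used to weaken the finite rank condition.

\begin{theorem}\label{spectral}
Let Assumption \ref{ahead} hold. Let $(\lambda_l)$ be a finite or infinite sequence of nonzero numbers with $\sum_l|\lambda_l|\le\frac12$, for each of which \eqref{ric} is solvable on $[0,T]$. Every graphon with these nonzero eigenvalues has a unique equilibrium if and only if the sequence is finite. If it is infinite, there are two continuous graphons with these nonzero eigenvalues such that one has a unique equilibrium and the other satisfies all conclusions of Theorem \ref{main}.
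\end{theorem}
\begin{proof}
The finite case is Theorem \ref{unique}(ii). In the infinite case put
\[
M_1(\alpha,\beta)=2\sum_{l\ge1}\lambda_l\sin(2^l\pi\alpha)\sin(2^l\pi\beta),\qquad
M_2(\alpha,\beta)=2\sum_{l\ge1}\lambda_l\sin(l\pi\alpha)\sin(l\pi\beta).
\]
Both are continuous and bounded by $1$. The $L^1$ and $L^2$ norms are equivalent on the closed span of a lacunary trigonometric system \cite[Chapter V, Section 8]{Zyg}, so Theorem \ref{unique}(ii) applies to $M_1$. The functions $\sqrt2\sin(l\pi\,\cdot)$ form an orthonormal basis of $L^2(I)$, so $M_2$ is injective.
\end{proof}

We close the section with further graphons to which Theorem \ref{main} applies.

\begin{example}\label{attachment}
The uniform attachment graphon $1-\max(\alpha,\beta)$ is the infinite rank example of \cite{XGHG}. Its eigenvalues are $4/(k\pi)^2$ with $k$ odd, and its eigenfunctions $\sqrt2\cos(k\pi\,\cdot/2)$ form a basis. It is therefore injective.

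Injectivity is in fact generic for the $L^2(I^2)$ metric on graphons. For fixed $h\in L^2(I)$ and $\delta>0$, the graphons whose range contains a point at distance less than $\delta$ from $h$ form an open set. This set is dense, since it contains all step graphons with an invertible matrix on sufficiently fine uniform partitions. A countable intersection of such sets is the set of injective graphons, which is thus a dense $G_\delta$.
\end{example}

\begin{example}
The phenomenon does not depend on exceptional labels. Consider communities $I_n=(2^{-n},2^{1-n}]$, $n\ge1$. Give each $n\ge2$ a parent $s(n)<n$, in such a way that every community has infinitely many children. Let $M=1$ on the sets $I_n\times I_{s(n)}$ and $I_{s(n)}\times I_n$, and $M=0$ elsewhere. For $v_n=2^n\one_{I_n}$,
\[
\int_0^1|v_n|^p=2^{-n(1-p)},\qquad\|Mv_n-\one_{I_{s(n)}}\|_2^2\le2^{-n}.
\]
Letting $n$ run through the children of $j$, we see that $\one_{I_j}\in X$. So $X$ is the closed span of these indicators, and each of them satisfies the requirement in Assumption \ref{concentrate}. The functions satisfying that requirement form a closed subspace, so the assumption holds. Here an equilibrium can be taken constant on each community, and then \eqref{consistency} holds at every label.
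\end{example}

\section{$\epsilon$-Nash equilibria of the finite games}

In this section we show that the passage from limit equilibria to $\epsilon$-Nash equilibria cannot be extended to any equilibrium other than $\bar z$.

The finite game of \cite{XGHG} has $N$ nodes, symmetric weights $m_{ql}\in[-1,1]$ and a nonempty group $\mathcal C_l$ of agents at each node. Agent $i\in\mathcal C_q$ has the dynamics \eqref{state} and a cost $J_i$ of the form \eqref{cost}, with mean field
\[
z_t^i=\frac1N\sum_{l=1}^N\frac{m_{ql}}{|\mathcal C_l|}\sum_{j\in\mathcal C_l}x_t^j .
\]
All initial states and noises are independent, the initial second moments are uniformly bounded, and $Ex_0^i=\mu_q$. Controls are square integrable processes, progressively measurable for the filtration $\mathcal F_t$ of all initial states and noises. A profile is an open-loop $\epsilon$-Nash equilibrium if no agent can gain more than $\epsilon$ while the control processes of the others stay fixed.

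Let $M^{[N]}$, $\mu^{[N]}$ and $z^{[N]}$ be the step functions associated with $m_{ql}$, $\mu_q$ and $z^i$ on the uniform partition $\{P_q\}$ of $I$.

\begin{assumption}\label{converge}
$\|M^{[N]}-M\|_{L^1(I^2)}\to0$ and $\|\mu^{[N]}-\mu\|_1\to0$ as $N\to\infty$.
\end{assumption}

This follows from Assumptions 4.1 and 4.2 of \cite{XGHG}. Indeed, let $\widetilde M^{[N]}$ be obtained by averaging $M$ over the sets $P_q$ in its second variable. Then $\widetilde M^{[N]}\to M$ in $L^1(I^2)$, and
\[
\|M^{[N]}-\widetilde M^{[N]}\|_{L^1(I^2)}\le\max_qN\|(M^{[N]}-M)\one_{P_q}\|_1,
\]
which is assumed there to tend to zero.

\begin{theorem}\label{selection}
Let Assumptions \ref{riccati} and \ref{converge} hold. For any sequence of open-loop $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$,
\[
\int_0^1E|z^{[N],\alpha}-\bar z^\alpha|_*^2\,d\alpha\to0 .
\]
\end{theorem}
\begin{proof}
In this proof $\cS^2$, $\G$ and $\Lo$ are taken with respect to $\mathcal F_t$. These operators extend the previous ones, and the formula for the optimal control in \eqref{response} remains valid. The proof of Proposition \ref{resolvent} bounds $\cR$ by a constant independent of the filtration.

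Let $\hat J_i(v,\zeta)$ be the cost of the control $v$ when $z^i$ is replaced, in the dynamics and the cost, by a fixed process $\zeta\in\cS^2$. Its square root is a seminorm of an affine function of $(v,\zeta)$, and is Lipschitz in $\zeta$ uniformly in $v$. Let $\tilde u^i$ minimize $\hat J_i(\cdot,z^i)$, with minimum $V_i\le C(1+\|z^i\|_{\cS^2})^2$. Put $\Delta_i^2=E\int_0^T|u_t^i-\tilde u_t^i|^2dt$.

If agent $i$ switches from $u^i$ to $\tilde u^i$, then $z^i$ changes by at most $C\Delta_i/N$ in $\cS^2$. This follows from Gronwall's inequality, applied to the average of the absolute changes of the states with weights $1/(N|\mathcal C_l|)$. Strong convexity and the $\epsilon_N$-Nash property now give
\[
V_i+R\Delta_i^2\le J_i(u^i,u^{-i})\le J_i(\tilde u^i,u^{-i})+\epsilon_N\le\big(\sqrt{V_i}+C\Delta_i/N\big)^2+\epsilon_N .
\]
Hence, for large $N$,
\[
\Delta_i\le C\big(\sqrt{\epsilon_N}+(1+\|z^i\|_{\cS^2})/N\big).
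\]

Up to an error of at most $C\Delta_i$ in $\cS^2$, the state $x^i$ equals the optimal state against the fixed process $z^i$, which is
\[
\mathring\varphi_t^{\,q}+(\Lo z^i)_t+\Psi_t\Big(x_0^i-\mu_q+\Sigma\int_0^t\Psi_s^{-1}dw_s^i\Big).
\]
Here $\mathring\varphi^{\,q}$ is $\mathring\varphi^\alpha$ with $\mu_q$ in place of $\mu(\alpha)$. The last terms are centered and independent across agents, and the squares of the weights defining $z^i$ sum to at most $1/N$. By Doob's inequality they contribute at most $CN^{-1/2}$ to $z^i$ in $\cS^2$. Thus, in the norm of $L^2(\cS^2)$,
\[
\|z^{[N]}-M^{[N]}(\mathring\varphi+\Lo z^{[N]})\|\le C\big(\sqrt{\epsilon_N}+N^{-1/2}+\|\mu^{[N]}-\mu\|_1+N^{-1}\|z^{[N]}\|\big).
\]
The kernels are bounded, so $M^{[N]}\to M$ in $L^2(I^2)$. Replacing $M^{[N]}$ by $M$ with the help of \eqref{kernel}, and applying $\cR$, we obtain $\|z^{[N]}-\bar z\|\le o(1)(1+\|z^{[N]}\|)$. Since $\|z^{[N]}\|$ is finite, the result follows.
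\end{proof}

\section{An application to network security}

In the network security model of \cite[Section 5]{XGHG}, the state is the safety level of a user and the control is an investment in protection. The parameters are $\mu\equiv1$, $A=D=\eta=\Sigma_0=1$, $B=R=H=2$ and $Q=Q_T=\frac32$. Thus $b=1$, $f\equiv3$, $c\equiv-3$ and $\gamma=-6$, and Assumption \ref{ahead} holds. Consider the graphons
\[
M_\vartheta(\alpha,\beta)=-(1-\vartheta)\cos(2\pi(\alpha-\beta))-\vartheta\,(1-\max(\alpha,\beta)),\qquad0\le\vartheta\le1 .
\]
The one used in \cite{XGHG} is $M_0$. All eigenvalues lie in $[-1,0]$, and for such $\lambda$,
\[
D\lambda xy-cx^2-b\lambda y^2=\Big(3+\frac\lambda4\Big)x^2-\lambda\Big(y-\frac x2\Big)^2\ge\frac{11}4x^2 .
\]
By Lemma \ref{monolemma}, Assumption \ref{riccati} holds for every $\vartheta$ and every $T$.

For $\vartheta=0$ the rank is two and $M_0\mathring\varphi=0$. By Theorem \ref{unique}, the only equilibrium is $z=0$. For each $\vartheta>0$, the operator $M_\vartheta$ is negative definite by Example \ref{attachment}, so Theorem \ref{main} applies in full. For instance, there is an equilibrium in which, with probability at least $0.99$, the mean safety levels follow $1-100t$ with an error of at most $0.01$ on average over users. In another they follow $1+100t$. By Theorem \ref{selection}, only the fundamental equilibrium can arise as a limit from finite networks.

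\section{Conclusions and future work}

Under the Riccati condition, the LQ-GMFG with common noise of \cite{XGHG} has a unique equilibrium when the graphon has finite rank. On injective graphons, with agents who act on forecasts, the same definition admits a dense set of equilibria. An extension to general graphons therefore needs a further condition, such as integrability over the population. In the scale $L^p(\cS^2)$ the weakest sufficient condition is $p=1$.

Some graphons satisfy neither the hypothesis of Theorem \ref{unique}(ii) nor Assumption \ref{concentrate}, and we have not characterized all graphons with a unique equilibrium. Theorem \ref{spectral} shows that such a characterization must involve the eigenfunctions. Another question is whether the construction survives in nonlinear games with unbounded controls.

\end{document}
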